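# Latency Limits of Linear Secure Coded Computing with a Hidden Attribute Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Master stores secret shares of an $m$-row matrix $A$ on $n$ workers and wants $A\mathbf x$ despite stragglers. When $\mathbf x$ is public, a single Staircase code minimizes the load per worker for every number $d$ of responding workers. We ask how much of this survives when $\mathbf x$ is hidden too. We study linear codes in which every result is the product of one coded row and one masked vector, $A$ is hidden from any $z$ workers, and $\mathbf x$ from any $t$. The load per worker is then at least $2m/(d-z-t+1)$, and we prove that no code meets this bound for two values of $d$.

For codes that send one vector to each worker, we obtain tight bounds. If such a code decodes from any $k<n$ workers and meets the storage bound $2m/(k-z-t+1)$, the Master needs as many results as $k$ whole shares contain, however many workers contribute. For odd $k-z-t$ we give matching codes, which determine the optimal waiting time in this class for every realization of the delays. For $k=z+t+1$, $n\ge(k+1)^2$ and any storage $L<(z+1)m$, the Master needs $(t+2-\min\{\lfloor L/m\rfloor,\lfloor t/2\rfloor+1\})m$ results. Over suitable fields this is tight as $n\to\infty$ for each fixed non-integer storage budget $L/m$. Consequently, for $t=z$ and large $n$, not knowing the number of stragglers costs one-vector codes a factor $\Theta(z)$.

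## I. Introduction

We study a Master who owns a confidential matrix $A$ and hires $n$ untrusted workers to multiply it by a vector $\mathbf x$. Each worker holds a secret share of $A$, processes it from top to bottom, and returns results as they become ready. Some workers straggle, and the Master does not know beforehand how many.

Bitar, Parag and El Rouayheb [1] showed that Staircase codes reduce the waiting time in this setting. If $z$ workers may collude and $d$ respond, each of them processes $m/(d-z)$ rows. This is optimal for all $d\ge k$ at once, where $k$ is the number of whole shares that must suffice. The saving arises because a Master who hears from more workers decodes fewer of the random keys.

In iterative algorithms, $\mathbf x$ carries information about $A$. Appendix B of [1] therefore hides it by sending $\mathbf x+\mathbf u$ to one group of workers and $\mathbf u$ to another, with a Staircase code in each group. This doubles the work, and two workers from different groups can recover $\mathbf x$. One would like a code that hides $\mathbf x$ from any $t$ workers and is again optimal for every $d$. The next examples show what this would require.

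**Example 1 (two stragglers allowed).** Let $n=5$ and $z=t=1$, over $GF(7)$. Worker $i$ receives $A+iR$ and $\mathbf x+i\mathbf u$, with $R$ and $\mathbf u$ uniform. Their product is quadratic in $i$ with constant term $A\mathbf x$, so any three workers suffice, with $m$ rows each. Now cut each share into five blocks, and let worker $i$ process them cyclically from block $i$. If all five respond, $3m/5$ rows each suffice. The total is still $3m$.

**Example 2 (no stragglers allowed).** Split $A$ into halves $A_1,A_2$. Worker $i$ receives $A_1+iA_2+i^2R$ and $\mathbf x+i^2\mathbf u$. The product has degree four, and its two lowest coefficients are $A_1\mathbf x$ and $A_2\mathbf x$. Five workers process $m/2$ rows each, but all five are needed.

An analogue of a Staircase code would need $m$ rows each from any three workers and $m/2$ rows each from five. We show that no linear code does this. The load balancing in Example 1 is already optimal.

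### A. Contributions

All our bounds concern the linear codes defined in Section II.

1. *Systems with any number of stragglers.* No code meets the load bound for two values of $d$. At minimum storage, with one vector per worker, additional workers cannot reduce the total work at all (Theorem 2).
2. *Optimal waiting time.* For odd $k-z-t$, we construct codes that match this last bound for all worker speeds (Theorem 3 and Corollary 4).
3. *Additional storage.* For one vector per worker, the smallest threshold $k=z+t+1$, and large $n$, we find the tradeoff between storage below $(z+1)m$ and total work (Theorem 5). For $t=z$, it implies that every one-vector code is slower by a factor of at least $(z+1)/3$, for some $d$, than a code designed for that $d$ (Corollary 6).

### B. Related work

Secret sharing with optimal download for all $d$ is due to Bitar and El Rouayheb [2] and Huang et al. [3]. Later schemes assign tasks adaptively to workers of unequal speed, with one private input [4] or two [5].

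For two private inputs and known $d$, GASP codes [6] provide our benchmark. The closest constructions to ours are the secure bivariate polynomial codes of Hasırcıoğlu, Gómez-Vilardebó and Gündüz [7]. With one vector per worker, $t=z$ and $L\le m$ stored rows, they need $(z+1)m+zL$ results. At minimum storage, Theorem 3 lowers this to $2m+(2z-1)L$. The two counts agree when $z=1$ or $L=m$, and Theorem 2 then proves the count of [7] optimal. Theorem 3 combines ideas from [6] and [7]; our main contribution is the lower bounds.

Makkonen and Hollanti [8] and D'Oliveira et al. [9] bound the number of workers when each returns one whole response. Lemma 1 is a variant of their bounds. To our knowledge, earlier lower bounds do not separate codes designed for a known $d$ from codes that must serve several. Work that counts download alone, such as [10], allows more computation per returned symbol and falls outside our model.

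Mirandola and Zémor [11] showed that MDS codes with a smallest possible coordinatewise product are Reed–Solomon codes, apart from degenerate cases. We borrow their use of stabilizers. Their theorem concerns one symbol per worker, whereas our shares have any length. We also use the classical link between Loewner matrices and rational interpolation [12], and Sylvester's idea of describing a functional by a polynomial whose multiples it annihilates.

### C. Organization

Section II gives the model and Section III the results. Section IV constructs the minimum-storage codes, and Section V proves their optimality. Section VI treats additional storage, and Section VII concludes. Two structural lemmas are proved in the appendices.

## II. System Model

### A. Computations model

The Master has an $m\times\ell$ matrix $A$ and a vector $\mathbf x$ of length $\ell$ over $GF(q)$. As in [1], the encoding acts on whole rows. Worker $i\in[n]=\{1,\dots,n\}$ stores $L$ rows, each a fixed linear combination of rows of $A$ and of uniform key rows.

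A *position* $(i,j)$ refers to row $j$ of worker $i$. Its *result* is the product of this row with a masked vector, which is a fixed linear combination of $\mathbf x$ and uniform mask vectors. In a *one-vector code*, the masked vector depends only on $i$. The scheme of [1, Appendix B] has this form.

### B. Workers model

The workers follow the protocol. The shares of any $z$ workers must reveal nothing about $A$, and the vectors of any $t$ workers nothing about $\mathbf x$. We assume $z,t\ge1$.

### C. General scheme

A set $E$ of positions is *decodable* if $A\mathbf x$ is a fixed linear function of its results. An $(n,k,z,t)$ *code* is a private scheme in which the positions of any $k$ workers form a decodable set. We identify a set of workers with its set of positions when no confusion can arise.

The *load* $L_d$ is the least number such that the first $L_d$ rows of any $d$ workers are decodable. We write
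$$s=k-z-t+1 .$$

### D. Delay model

Worker $i$ needs time $\tau_i\in(0,\infty)$ for its whole share, spread evenly over the rows. The Master waits until the results received form a decodable set. In [1] the $\tau_i$ are independent shifted exponential variables. Our bounds hold for each realization.

## III. Our Results

We start with the benchmark for a known number of stragglers.

**Lemma 1.** *Every $(n,k,z,t)$ code has $k\ge z+t+1$. Every decodable set has at least $2m$ positions outside any $z+t-1$ workers. Hence*
$$L_d\ \ge\ L_d^*:=\frac{2m}{d-z-t+1}.$$

Thus the doubling of work in [1, Appendix B] cannot be avoided. When $d-z-t$ is odd, a GASP code designed for $d$ attains $L_d^*$. We say that a code has *minimum storage* if $L=L_k^*=2m/s$.

**Theorem 2 (Work at minimum storage).** *Let $E$ be decodable for a minimum-storage $(n,k,z,t)$ code with $n>k$.*

*(a) $E$ has at least $(k-t+1)L$ positions outside any $t-1$ workers.*

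*(b) If the code is a one-vector code, then $|E|\ge kL$.*

Suppose a code of any storage has $L_k=L_k^*$. Truncating its shares to $L_k$ rows and applying (a) gives, for every $d>k$,
$$L_d\ \ge\ \frac{k-t+1}{d-t+1}\,L_k^*\ >\ L_d^* .$$
So no code attains $L_d^*$ for two values of $d$. The next theorem shows that (b) is tight.

**Theorem 3 (Matching codes).** *Let $s=2r\ge2$, $q>n\ge k$ and $b\ge1$. Choose $e$ with $q^e>kb(b+1)^n$, and assume $rbe$ divides $m$. There is a minimum-storage one-vector $(n,k,z,t)$ code, with $b$ equal sub-tasks per worker, that decodes as soon as the workers have finished $kb$ sub-tasks in total.*

**Corollary 4 (Optimal waiting time).** *Let $n>k$ and*
$$\tau^*=\min\Big\{\tau:\ \sum_{i=1}^n\min\{1,\tau/\tau_i\}\ge k\Big\}.$$
*With any minimum-storage one-vector code, the Master waits at least $\tau^*$. For even $s$, the waiting times of the codes in Theorem 3 tend to $\tau^*$ as $b\to\infty$. Under shifted exponential delays, their means tend to $\mathbb E[\tau^*]$.*

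Next we allow more storage, for the systems that tolerate the most stragglers.

**Theorem 5 (Storage versus work).** *Let $k=z+t+1$ and $n\ge(k+1)^2$.*

*(a) Consider a one-vector $(n,k,z,t)$ code with $L<(z+1)m$, and put*
$$\rho=\min\{\lfloor L/m\rfloor,\ \lfloor t/2\rfloor+1\}.$$
*Every decodable set has at least $(t+2-\rho)m$ positions outside any $z$ workers.*

*(b) Let $1\le\rho\le\lfloor t/2\rfloor+1$, $\nu=t+2-\rho$ and $K=\lfloor(n-z-t)/\nu\rfloor$. If $K$ divides $m$ and $q\equiv1\pmod\nu$ is large enough, there is a one-vector $(n,k,z,t)$ code with $L=\rho m+m/K$ and $L_n\le m/K$.*

In (b), the storage tends to $\rho m$ and the total work $nm/K$ tends to $(t+2-\rho)m$ as $n\to\infty$. Hence (a) is asymptotically tight for every storage budget in its range that lies strictly between two multiples of $m$.

For example, take $z=t=10$, $k=21$ and $n$ large. A code designed for $d=n$ needs about $2m$ results. One-vector codes with threshold $21$ need the following.

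| Storage budget per worker | Least total number of results, as $n\to\infty$ |
|---|---|
| exactly $m$ | $21m$ |
| between $jm$ and $(j+1)m$, for $1\le j\le5$ | $(12-j)m$ |
| between $6m$ and $11m$ | $6m$ |

**Corollary 6 (Cost of an unknown number of stragglers).** *Let $t=z$, $k=2z+1$ and $n\ge(2z+2)^2$. Define the slowdown of a code as the maximum of $L_d/L_d^*$ over odd $d\in[k,n]$. Every one-vector code, whatever its storage, has slowdown at least $(z+1)/3$. For $q>n$ and suitable $m$, some one-vector code has slowdown less than $z+\frac12$.*

Theorem 5 needs the one-vector assumption. With two vectors, a worker can store a code for $d$ in front of a code for $k$, at storage $L_d^*+L_k^*$.

## IV. Minimum-Storage Codes

We prove Theorem 3.

*Encoding.* Split $A$ into blocks $A_0,\dots,A_{r-1}$ of $L=m/r$ rows. With uniform keys $R_j$ and masks $\mathbf u_j$, form the GASP polynomials
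$$F(X)=\sum_{j<r}A_jX^j+X^r\sum_{j<z}R_jX^j,\qquad \mathbf f(X)=\mathbf x+X^r\sum_{j<t}\mathbf u_jX^j .$$
Choose distinct nonzero $a_1,\dots,a_n\in GF(q)$. Any $z$ values $F(a_i)$ are jointly uniform whatever $A$ is. Likewise, any $t$ values $\mathbf f(a_i)$ are jointly uniform whatever $\mathbf x$ is.

View a column of $L$ symbols as an array with $b$ rows over $GF(q^e)$. A $b\times b$ matrix $G_i$ over $GF(q^e)$ then acts $GF(q)$-linearly on columns. Worker $i$ receives $G_iF(a_i)$ and $\mathbf f(a_i)$, which preserves privacy. Its $j$th sub-task yields row $j$ of $G_i\mathbf h(a_i)$, where $\mathbf h=F\mathbf f$.

*Decoding.* The polynomial $\mathbf h$ has degree less than $k$, and its lowest $r$ coefficients are the $A_j\mathbf x$. Suppose worker $i$ has finished $b_i\le b$ sub-tasks, with $\sum_i b_i=kb$. Recovering $\mathbf h$ is a $kb\times kb$ linear system. Its determinant is a polynomial of degree at most $kb$ in the entries of the $G_i$.

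This polynomial is nonzero. Write the list $1,\dots,b$ out $k$ times, and give consecutive stretches of lengths $b_1,\dots,b_n$ to the workers. Each index goes to $k$ different workers. If the first $b_i$ rows of $G_i$ are the corresponding unit vectors, interpolation recovers $\mathbf h$.

There are at most $(b+1)^n$ tuples $(b_i)$. The product of their determinants has degree less than $q^e$, so some choice of the $G_i$ works for all of them. ∎

## V. Bounds on the Master's Waiting Time at Minimum Storage

### A. Algebraic form of a code

Encode a single column of $A$ and of the keys. The possible outcomes form a space $C$ of words indexed by positions. Similarly, encoding a single coordinate of $\mathbf x$ and of the masks gives a space $V$. Products of words are coordinatewise, and the product of two spaces is the span of the products of their words. Put $P=VC$.

Decodability implies that a word $c\in C$ determines the encoded column $\psi(c)$, and that $v\in V$ determines the encoded coordinate $\chi(v)$. It also gives a linear map $\sigma$ on $P$ with
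$$\sigma(vc)=\chi(v)\psi(c).$$
We call these values *secrets*, and write
$$C_0=\ker\psi,\qquad U=\ker\chi,\qquad J=\ker\sigma .$$
For a space $W$, let $W(B)$ be its subspace of words vanishing on $B$. The model gives the following conditions.

- For each set $Z$ of $z$ workers, $C(Z)$ has a subspace $M_Z$ that $\psi$ maps bijectively onto $\mathbb F^m$.
- For each set $T$ of at most $t$ workers, $V(T)$ contains a word with secret $1$.
- A set $E$ is decodable exactly when $P(E)\subseteq J$. Any $k$ workers form such a set.

These conditions survive field extension, so in all lower bounds we take $\mathbb F$ algebraically closed. They also survive *rescaling*, by which we mean multiplying $V$ by a word without zeros.

We can also *shorten* a code at a set $T_0$ of fewer than $t$ workers, by restricting $V(T_0)$ and $C$ to the other workers. A word of $C$ supported on $T_0$ has secret zero, because its product with $V(T_0)$ vanishes. So $\psi$ remains defined. The conditions hold with $n,k,t$ all lowered by $|T_0|$, while $s$ and $L$ are unchanged. If $E$ was decodable, then $E\setminus T_0$ is decodable in the shortened code.

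### B. Proof of the benchmark

*Proof of Lemma 1.* For any $z+t$ workers, some product $vc$ with nonzero secret vanishes on all of them. Hence $k>z+t$.

Let $Y=Z\cup T$ be a disjoint union with $|Z|=z$ and $|T|=t-1$. Fix $v\in V(T)$ with secret $1$. For a worker $i\notin T$, subtract from $v$ a word of $V(T\cup\{i\})$ with secret $1$. This shows that
$$v\text{ agrees on each single worker with some word of }U(T).\tag{1}$$
Choose $u\in U(T)$ whose support contains that of every word of $U(T)$. By (1), it contains the support of $v$.

Let $E$ be decodable, and suppose $vc+uc'$ vanishes on $E$, where $c,c'\in M_Z$. Its secret $\psi(c)$ is zero, so $c=0$. Then $uc'$ vanishes on $E$, hence so does $vc'$, and $c'=0$. All these words vanish on $Y$. Therefore
$$(c,c')\longmapsto(vc+uc')|_{E\setminus Y}\tag{2}$$
is injective on the $2m$-dimensional space $M_Z\times M_Z$. ∎

For the rest of this section, the code has minimum storage and $n>k$. We first record what equality in Lemma 1 implies.

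**Lemma 7.** *Let $Z,T$ be disjoint sets of $z$ and $t-1$ workers.*

1. *Restriction to any $k$ workers maps $P$ bijectively onto $\mathbb F^{kL}$. Hence $\dim J=m+(z+t-1)L$.*
2. *Some $u\in U(T)$ has no zero outside $T$. Every such $u$ satisfies $J(Z\cup T)=uM_Z$.*
3. *$M_Z$ maps onto $\mathbb F^L$ at every worker outside $Z$.*
4. *Restriction to $Z$ maps $C_0$ bijectively onto $\mathbb F^{zL}$. Hence $\dim C=m+zL$.*

*Proof.* Keep the notation above. Let $Q$ be a set of $s$ workers outside $Y$, and take $E=Y\cup Q$. Since $sL=2m$, the map (2) is a bijection. Thus $u$ has no zero on $Q$. Varying $Z$ and $Q$, it has no zero outside $T$.

A word $c\in M_Z$ that vanishes on $s-1$ workers outside $Z$ is zero. Indeed, multiply it by a word of $V$ with secret $1$ that vanishes on $t$ further workers. The product vanishes on $k$ workers, so $\psi(c)=0$.

Now let $w\in P(Y)$. On each $Q$ it agrees with a unique word $vc_Q+uc'_Q$. Since $Y\cup Q$ is decodable, $\psi(c_Q)=\sigma(w)$, so $c_Q$ does not depend on $Q$. By the previous paragraph, $c'_Q$ is unchanged when one worker of $Q$ is replaced. Hence it does not depend on $Q$ either, and
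$$P(Y)=vM_Z\oplus uM_Z .$$
This proves part 2. It also shows that $P(Y)$ restricts bijectively to $Q$. Part 1 follows, because any one of $k$ given workers can be placed in $Q$.

For part 3, take $i\notin Z$ and choose $T$ avoiding $i$. By (1), $v$ agrees on worker $i$ with some $u'\in U(T)$, and $u'M_Z\subseteq J(Y)=uM_Z$. Since $vM_Z+uM_Z$ maps onto worker $i$, so does $M_Z$.

By part 3, words of $C$ can vanish on $z-1$ workers of $Z$ and take any value on the last. So $C$ maps onto $\mathbb F^{zL}$. Subtracting words of $M_Z$ shows that $C_0$ does too.

Finally, let $c\in C_0(Z)$. By part 2, $uc=uc'$ for some $c'\in M_Z$. Then $vc=vc'$, so $\psi(c')=0$ and $c'=0$. Thus $c$ vanishes outside $T$. Since $T$ can avoid any given worker, $c=0$. ∎

To prove $|E|\ge kL$, it now suffices to show that $P(E)=0$. In words, a Master who can decode $A\mathbf x$ can also reconstruct every missing result.

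### C. Proof of Theorem 2(a)

Shortening at the given $t-1$ workers reduces the claim to $t=1$. By Lemma 7(2), we may rescale so that $U$ contains the all-one word. Then $C\subseteq J$, and $C=J$ by dimension. In particular, $UC\subseteq C$.

Put $N=P(E)\subseteq J=C$. The words of $VN$ lie in $P$ and vanish on $E$, so $VN\subseteq N$. Their secrets are zero, so $N\subseteq C_0$.

Suppose $N\ne0$. It then contains a common eigenvector $w$ of the diagonal maps given by $V$. Every word of $V$ is constant on the support of $w$. By Lemma 7(4), $w$ vanishes on fewer than $z$ workers.

Choose a position $p$ in the support of $w$, belonging to worker $i$. Let $\Theta$ be the set of positions at which every word of $U$ has the same value as at $p$. It contains the support of $w$.

Take $v\in V(\{i\})$ with secret $1$. It vanishes on the support of $w$. By (1), it is constant on the part of $\Theta$ within each worker. Hence $v$ vanishes on $\Theta$, except possibly at the workers where $w$ vanishes. Put those workers into a set $Z$ of size $z$ that avoids $i$.

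By Lemma 7(3), some $c\in M_Z$ is nonzero at $p$. The indicator $1_\Theta$ is a polynomial in words of $U$, so $c'=1_\Theta c$ is a nonzero word of $C(Z)$. But $vc'=0$, so $c'\in C_0(Z)=0$. This contradiction proves $N=0$. ∎

### D. Proof of Theorem 2(b)

The case $t=1$ is part (a), so let $t\ge2$. For a one-vector code, we regard $V$ as a subspace of $\mathbb F^n$ that acts worker by worker. For $a\in\mathbb F^n$ with distinct entries, let
$$\Pi_j=\{f(a):\deg f\le j\}$$
be the Reed–Solomon code of degree $j$.

**Lemma 8.** *Suppose $t\ge2$ and $U\supseteq\Pi_{t-1}$. Then*

1. *$P(E)=0$ for every decodable $E$;*
2. *a nonzero word of $C$ vanishes on fewer than $z+s/2$ workers.*

*Proof.* We first show that $J=\Pi_{t-1}C$. Let $W\subseteq\mathbb F^n$ contain the all-one word and have dimension at most $n-z+1$. Let $I$ be an information set of $W$, and let $Z_0$ consist of $z-1$ other workers. By Lemma 7(4), words of $WC_0$ can take any value on one worker of $I$ while vanishing on the rest of $I\cup Z_0$. They can also take any values on $Z_0$. Hence $WC_0$ maps onto the positions of $I\cup Z_0$, and
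$$\dim WC_0\ge(\dim W+z-1)L.\tag{3}$$
Take $W=\Pi_{t-1}$ and $Y=I\cup Z_0$. The subspace $\Pi_{t-1}C$ of $J$ maps onto the positions of $Y$, and it contains $J(Y)$ by Lemma 7(2). So it equals $J$.

Next we bound the growth of $J$ under multiplication by polynomials. Multiplication by $a$ maps $\Pi_jC/\Pi_{j-1}C$ onto $\Pi_{j+1}C/\Pi_jC$. Thus the increments of $\dim\Pi_jC$ do not increase. By Lemma 7, the first $t-1$ increments sum to $(t-1)L$, so all later ones are at most $L$. For $h=\lfloor s/2\rfloor\ge1$, this gives
$$\dim\Pi_hJ\le(k-s/2+h)L.\tag{4}$$

Fix $v\in V$ with secret $1$. Consider the $t+2h+1$ words
$$a^j\ \ (0\le j<t+h),\qquad va^j\ \ (0\le j\le h).$$
Their span $W$ satisfies $WC_0\subseteq\Pi_hJ$, and $t+2h+1\le n-z+1$. If they were independent, (3) would give $\dim\Pi_hJ\ge(k-s+1+2h)L$, contradicting (4).

Hence $g(a)v\in\Pi_{t-1+h}$ for some polynomial $g$ of degree at most $h$. This polynomial is nonzero because the listed powers of $a$ are independent. Since $P=J+vC$, we obtain
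$$g(a)P\subseteq\Pi_hJ .$$

Let $B$ be the set of workers where $g(a)$ vanishes, so $|B|\le h$. By Lemma 7(1), $g(a)P$ has dimension $\min\{k,n-|B|\}L$. By interpolation and Lemma 7(3), $\Pi_hJ$ maps onto the positions of $B$. Comparing $g(a)P$ with the kernel of this map and using (4) gives
$$\min\{k,n-|B|\}\le k-|B|-(s/2-h).$$
Since $n>k$, this forces $B=\emptyset$ and $h=s/2$, and therefore
$$g(a)P=\Pi_hJ.\tag{5}$$

For part 1, recall that $P(E)\subseteq J$. By (5), $P(E)$ is invariant under multiplication by $1/g(a)$ and by $a/g(a)$. If it is nonzero, it contains a common eigenvector of these two maps. Such a word is supported on a single worker, which contradicts Lemma 7(1).

For part 2, suppose $c\in C$ vanishes on $z+h$ workers but not on worker $i$. Multiply it by a word of $\Pi_{t-1+h}$ that vanishes on exactly $t-1+h$ further workers, none equal to $i$. By (5), the product is a nonzero word of $g(a)P$ vanishing on $k$ workers. This again contradicts Lemma 7(1). ∎

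The next lemma, proved in Appendix A, shows that the hypothesis of Lemma 8 always holds. It completes the proof of Theorem 2.

**Lemma 9.** *A minimum-storage one-vector code with $t\ge2$ and $n>k$ can be rescaled so that $U\supseteq\Pi_{t-1}$, for some $a$ with distinct entries.*

*Proof of Corollary 4.* By time $\tau$, at most $L\sum_i\min\{1,\tau/\tau_i\}$ results have arrived. Theorem 2(b) gives the lower bound. The code of Theorem 3 decodes once this sum reaches $k+n/b$. The sum is continuous and strictly increasing until it reaches $n>k$, which proves convergence. The waiting times are at most $\max_i\tau_i$, so the means converge as well. ∎

## VI. Interplay Between Storage and Latency

### A. Proof of the lower bound

Assume the hypotheses of Theorem 5(a), and put $\mu=\lfloor L/m\rfloor$. By Lemma 1 and the storage assumption, $1\le\mu\le z$.

A word of $V$ that vanishes on $t+1$ workers has secret zero, since its products with a suitable $M_Z$ vanish on $k$ workers. So for $|T|=t$, a word $v_T\in V(T)$ with secret $1$ has no other zero. It follows that $U(T)=0$, since adding a multiple of a nonzero word of $U(T)$ to $v_T$ could create another zero. Thus $v_T$ is unique. These words also show that $V$ maps onto any $t+1$ workers. Hence $V$ and $U$ are MDS codes of dimensions $t+1$ and $t$.

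Small storage restricts the words $v_T$ as follows.

**Lemma 10.** *Fix $0\le p\le t$, a set $B$ of $z+p$ workers, and a worker $i\notin B$. Index rows by the $p$-subsets $T_1\subseteq B$, and columns by the $(t-p)$-sets $T_2$ disjoint from $B\cup\{i\}$. The matrix with entries $1/v_{T_1\cup T_2}(i)$ has rank at most $\mu$.*

*Proof.* The set $D=B\cup T_2\cup\{i\}$ has $k$ workers and depends only on $T_2$. Fix a decoding matrix for $D$, and let $\Lambda_{T_2}$ be its $m\times L$ block at worker $i$.

The set $Z=B\setminus T_1$ depends only on $T_1$. Let $\Gamma_{T_1}$ be the $L\times m$ matrix that sends a secret to the value at worker $i$ of the corresponding word of $M_Z$.

The words of $v_{T_1\cup T_2}M_Z$ vanish on all of $D$ except worker $i$. Decoding them gives
$$\Lambda_{T_2}\Gamma_{T_1}=\frac{I_m}{v_{T_1\cup T_2}(i)} .$$
The block matrix formed by the left sides has rank at most $L$. The one formed by the right sides has $m$ times the rank in question. ∎

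Appendix B derives the following consequence.

**Lemma 11.** *After rescaling, $V=\Pi_t$ for some $a$ with distinct entries.*

*Proof of Theorem 5(a).* We may now regard $\chi$ as a functional on polynomials of degree at most $t$. Put $\pi_T=\prod_{j\in T}(X-a_j)$. For $|T|=t$, we have $\chi(\pi_T)\neq0$ and $v_T=\pi_T/\chi(\pi_T)$.

We claim that some nonzero $g$ of degree at most $\rho$ satisfies
$$\chi(gf)=0\quad\text{whenever }\deg f\le t-\rho.\tag{6}$$
If $\rho=\lfloor t/2\rfloor+1$, there are more unknowns than equations. Otherwise $\rho=\mu$, and we apply Lemma 10 with $p=\mu$. Up to scaling of rows and columns, its matrix has entries $\chi(\pi_{T_1}\pi_{T_2})$. The $\pi_{T_1}$ span $\Pi_\mu$ and the $\pi_{T_2}$ span $\Pi_{t-\mu}$. So the bilinear form $\chi(gf)$ has rank less than $\dim\Pi_\mu$, which proves (6).

Pass to homogeneous polynomials in two variables, so that roots at infinity are counted. Let $g$ have the least degree $\rho'$ such that $\chi$ annihilates all its multiples of degree $t$. Then $1\le\rho'\le\rho\le t$.

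The roots of $g$ cannot all be simple roots at workers' points, because $g$ would then divide some $\pi_T$. So one root is multiple or is not a worker's point. Change coordinates so that this root is $0$ and all workers' points are finite, rescaling $V$ accordingly. Write $g=Xg_1$. Then $g_1(a_i)=0$ whenever $a_i=0$. By the minimality of $\rho'$,
$$\chi(g_1)\ne0,\qquad \chi(X^jg_1)=0\quad(1\le j\le t+1-\rho').$$

Let $E$ be decodable and $|Z|=z$. Suppose that
$$\sum_{j=0}^{t+1-\rho'}a^jg_1(a)\,c_j,\qquad c_j\in M_Z,\tag{7}$$
vanishes on $E$, and that $j_0$ is the least index with $c_{j_0}\ne0$. The word $\sum_{j\ge j_0}a^{j-j_0}g_1(a)c_j$ lies in $P$. It also vanishes on $E$: where $a_i\neq0$ we divide by $a_i^{j_0}$, and where $a_i=0$ the factor $g_1(a_i)$ is zero. Its secret is $\chi(g_1)\psi(c_{j_0})\ne0$, a contradiction.

The words (7) vanish on $Z$. They therefore inject a space of dimension $(t+2-\rho')m\ge(t+2-\rho)m$ into the positions of $E\setminus Z$. ∎

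### B. Proof of the upper bound

*Proof of Theorem 5(b).* Since $\rho\le\nu$, there are distinct $\nu$th roots of unity $\omega_1,\dots,\omega_\rho\in GF(q)$. Put $g=\prod_j(X-\omega_j)$, and define
$$\chi(f)=\sum_{j=1}^{\rho}\frac{f(\omega_j)}{g'(\omega_j)}\qquad(\deg f\le t).$$
Let $\theta\ne0,1$ be a $\nu$th power. The denominator of $f/\big(g\cdot(X^\nu-\theta)\big)$ has $t+2$ simple roots, so its residues sum to zero. This gives a second formula for the same functional:
$$\chi(f)=(\theta-1)\sum_{p^\nu=\theta}\frac{f(p)}{\nu p^{\nu-1}g(p)}.\tag{8}$$

Fix $K$ distinct such powers $\theta_1,\dots,\theta_K$. Choose distinct $a_i$ that avoid the $\omega_j$ and the $\nu$th roots of the $\theta_l$, and such that $\chi(\pi_T)\ne0$ for all $|T|=t$. Each $\chi(\pi_T)$ is a nonzero polynomial in the $a_i$, so this is possible for large $q$.

The Master draws a uniform vector polynomial $\mathbf f$ of degree at most $t$ with $\chi(\mathbf f)=\mathbf x$, and sends $\mathbf f(a_i)$ to worker $i$. Adding a multiple of $\pi_T$ changes $\mathbf x$ arbitrarily without changing what $T$ sees. So $\mathbf x$ is private.

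The share of worker $i$ consists of $F_0(a_i),F_1(a_i),\dots,F_\rho(a_i)$, for the following independent random polynomials.

- Split $A$ into $K$ blocks $A_l$. Let $F_0$ be uniform of degree less than $\nu K+z$, subject to $F_0(p)=A_l$ whenever $p^\nu=\theta_l$. This is packed secret sharing [13].
- For $1\le j\le\rho$, let $F_j$ be uniform of degree at most $z$, subject to $F_j(\omega_j)=A$.

Any $z$ shares are jointly uniform, and $L=m/K+\rho m$. Any $k$ workers determine every $F_j\mathbf f$ with $j\geq1$. This gives every $A\mathbf f(\omega_j)$, and hence $A\mathbf x$.

Since $\deg F_0\mathbf f<n$, the first $m/K$ rows of all workers determine $F_0\mathbf f$. By (8), they determine every $A_l\mathbf x$. ∎

*Proof of Corollary 6.* Suppose the slowdown is $\kappa<(z+1)/3$. Truncate the shares to $L_k\le\kappa m$ rows, and let $d\ge n-1$ be the largest odd number at most $n$. Theorem 5(a) gives
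$$(z+2-\kappa)m\le(d-z)L_d\le\frac{2\kappa m(d-z)}{d-2z+1}.$$
Since $d-2z+1>4z^2$, it follows that
$$z+2\le\kappa\Big(3+\frac{2(z-1)}{d-2z+1}\Big)<z+2,$$
a contradiction. For the upper bound, use Theorem 3 with $r=1$ and with $b$ divisible by every $d\le n$. Then $L_d=km/d$, so $L_d/L_d^*<k/2$. ∎

## VII. Conclusion and Open Problems

With a public vector, one Staircase code is optimal for every number of stragglers. With a hidden vector, no linear code in our model meets the load bound for even two such numbers. For one-vector codes at minimum storage, extra workers help only by sharing a fixed amount of work. At the smallest threshold, with $t=z$ and many workers, the slowdown of one-vector codes remains $\Theta(z)$ whatever the storage.

Several questions remain. We do not know whether Theorem 2(b) holds with several vectors per worker when $t\ge2$. The tradeoff of Theorem 5 is open for larger $k$, and for a bounded number of vectors per worker. Our bounds also leave open nonlinear schemes and encodings that mix the columns of $A$.

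## Appendix A. Proof of Lemma 9

By Lemma 7(2), $U$ maps onto any $t$ workers. Hence a generic $t$-dimensional subspace $U'\subseteq U$ is MDS. For $t=2$, divide $U'$ by one of its words without zeros. The result is spanned by $1$ and a word $a$ with distinct entries, as required.

Let $t\ge3$. For $p\in[t]$, let $y_p\in U'$ vanish on $[t]\setminus\{p\}$ and equal $1$ at worker $n$. Fix $p\ge3$. Put $\Omega=\{t+1,\dots,n-1\}$, and choose $Z_0\subseteq\Omega$ of size $z-1$.

For $j=1,2$, the zeros of $y_j$ are exactly $[t]\setminus\{j\}$. The zeros of $y_j-y_p$ are the same, with $p$ replaced by $n$. Applying Lemma 7(2) to two partitions of the same set gives
$$y_jM_{Z_0\cup\{n\}}=(y_j-y_p)M_{Z_0\cup\{p\}}\qquad(j=1,2).$$
Let $O=\Omega\setminus Z_0$, which has $n-z-t\ge s$ workers. The restriction of $M_{Z_0\cup\{p\}}$ to $O$ is therefore invariant under multiplication by
$$\theta=\frac{1-y_p/y_2}{1-y_p/y_1}.$$

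Suppose $\theta$ is not constant on $O$. Its smallest level set misses at least $s/2$ workers of $O$, and its indicator is a polynomial in $\theta$. Using Lemma 7(3), we obtain a word of $M_{Z_0\cup\{p\}}$ that vanishes on at least $s/2$ workers of $O$, but not on all of $O$.

Shorten the code at $[t]\setminus\{2,p\}$. The shortened code has $t=2$, so Lemma 8 applies to it by the case already settled. Our word remains nonzero and vanishes on at least $z+s/2$ workers. This contradicts Lemma 8(2).

Any two workers of $\Omega$ lie in a common $O$, so $\theta$ is constant on $\Omega$. Also $\theta\ne1$, because $y_1-y_2$ has no zero on $\Omega$. On workers $t+1,\dots,n$ we thus have
$$\frac{1-\theta}{y_p}=\frac1{y_2}-\frac{\theta}{y_1}.$$

The rest is the usual passage from Cauchy matrices to Reed–Solomon codes. For $i>t$, put $\xi_i=(1/y_1(i),1/y_2(i))$. There are linear forms $\phi_1,\dots,\phi_t$ with $1/y_p(i)=\phi_p(\xi_i)$. No two are proportional, since $U'$ is MDS. For $p\le t$, choose $\xi_p\neq0$ with $\phi_p(\xi_p)=0$. Then there are constants $\gamma_i\neq0$ such that
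$$y_p(i)=\gamma_i\prod_{p'\ne p}\phi_{p'}(\xi_i)\qquad(p\in[t],\ i\in[n]).$$
These $t$ products span the homogeneous polynomials of degree $t-1$. The $\xi_i$ are distinct projective points, again because $U'$ is MDS. Choosing an affine coordinate and rescaling gives $U'=\Pi_{t-1}$. ∎

## Appendix B. Proof of Lemma 11

For $t=1$, the code $V$ is two-dimensional and MDS, and we argue as at the start of Appendix A. Let $t\ge2$. The columns of a generator matrix of $V$ are $n$ points of $\mathbb P^t$ in general position, meaning that any $t+1$ are independent. We must show that they lie on a rational normal curve, that is, on a projective image of $X\mapsto(1:X:\dots:X^t)$.

Choose any $t$ workers and label them $1,\dots,t$. Let $y_0=v_{[t]}$. Let $y_p\in U$ equal $1$ at worker $p$ and $0$ on the rest of $[t]$. These words form a basis of $V$ and have no zeros outside $[t]$. There, each ratio $\xi_p=y_0/y_p$ is injective, because $V$ is MDS. Fix a set $B'$ of $z+1$ further workers, and let $\Omega$ be the remaining $n-k$ workers.

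Take distinct $i,p\in[t]$, and put $\eta=\xi_p/\xi_i$. For $j\in B'$ and $l\in\Omega$, let
$$T=([t]\setminus\{i,p\})\cup\{j,l\}.$$
Then $v_T=y_0+v_T(i)y_i+v_T(p)y_p$. Divide by $y_p$, evaluate at $j$ and $l$, and subtract. This gives
$$\frac1{v_T(i)}=-\frac{\eta(j)-\eta(l)}{\xi_p(j)-\xi_p(l)} .$$
By Lemma 10 with $B=([t]\setminus\{i,p\})\cup B'$, this Loewner matrix has rank at most $\mu\le z$. Its $z+1$ rows are therefore dependent. Clearing denominators in a dependence gives
$$\eta\,f_1(\xi_p)=f_2(\xi_p)\quad\text{on }\Omega,$$
where $f_1,f_2$ have degree at most $z$ and $f_1\ne0$. Also $f_2\ne0$, since $\eta$ has no zeros and $|\Omega|>z$. Hence, on all but at most $z$ workers of $\Omega$,
$$\xi_i=\varphi_{ip}(\xi_p),\qquad \varphi_{ip}=Xf_1/f_2,\qquad\deg\varphi_{ip}\le z+1 .$$

The same holds with $i$ and $p$ exchanged. The composition $\varphi_{pi}\circ\varphi_{ip}$ has degree at most $(z+1)^2$. It has at least $n-k-2z>(z+1)^2+1$ fixed points, so it is the identity. Degrees multiply under composition, so every $\varphi_{ip}$ has degree one.

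Consequently there are rational functions $\lambda_1,\dots,\lambda_t$ of degree one such that $y_p/y_0=\lambda_p(\xi_1)$ for all $p$, on all but at most $(t-1)z$ workers of $\Omega$. Since $V$ is MDS, the functions $1,\lambda_1,\dots,\lambda_t$ are independent. So the $\lambda_p$ have distinct poles, and $(1:\lambda_1:\dots:\lambda_t)$ is a rational normal curve. At the pole of $\lambda_p$, it passes through the point of worker $p$.

We have shown that any $t$ of the points lie on a rational normal curve that misses at most $tz+1$ of the $n$ points. Two such curves share at least $n-2(tz+1)\ge t+3$ points. Through $t+3$ points of $\mathbb P^t$ in general position there passes a unique rational normal curve [14, Theorem 1.18]. So all these curves coincide, and the common curve contains every point. ∎
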